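\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\title{Hierarchical Learning Automata Without a Broadcast:
An Elementary Proof of Global Convergence From the Least Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Armstrong proved two principal results on hierarchies of learning automata
in which only the root sees the response. The first says that the sign of a
share change relays the response exactly. The second says that the mean flow
of the proportional reward-penalty rule converges globally to a threshold
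allocation. This paper proves both at full strength. The first condenses to
one identity. The second receives a different and more elementary proof. The
original uses a convex potential, optimality conditions, a relative entropy
and Lyapunov theory. The present proof uses one inequality between the mean
cost and the least cost. Cheap actions cannot hold all the weight, so the
mean stays above the least cost and pulls it up to the threshold. Interior
limits, dropped actions and ties are handled together. The same argument
shows that the joint mean flow of a single-context hierarchy converges when
all levels adapt at once.
\end{abstract}

\noindent\textbf{Keywords:} Comparison arguments, global convergence,
hierarchical learning automata, replicator dynamics, reward-penalty rules.

\section{Introduction}
\label{sec:intro}

Picture a dispatcher that divides jobs among contractors, each of which
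divides its jobs among subcontractors. Only the dispatcher learns whether a
job succeeded. A contractor is told whether its own share went up. Two
questions follow. One is whether the contractor can tell how the job went.
The other is where the shares end up.

Armstrong~\cite{Armstrong2026} answered both. The headline result of that
paper is that the response is recovered exactly, so that the hierarchy
behaves as if the response were broadcast
\cite[Theorem~5 and Proposition~9]{Armstrong2026}. It follows quickly from
the definitions. The main analytic result is global convergence of the
proportional reward-penalty (PRP) mean flow
\cite[Theorem~22]{Armstrong2026}. Its proof locates the minimiser of a convex
potential by the Karush--Kuhn--Tucker (KKT) conditions. It then
differentiates a relative entropy centred there, bounds the derivative by
convexity and appeals to Lyapunov theory.

This paper removes those four steps. Under PRP each action has a cost that
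increases with its own weight, and it gains weight while its cost is below
the mean. There is one cost level $\mu$ at which the actions absorb exactly
one unit of weight. At any lower level some weight is left over and must sit
on dearer actions. This holds the mean above the least cost and forces the
least cost up to $\mu$. Each weight then has the right lower bound in the
limit. These bounds sum to one, so the weights converge.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Decoding from one identity.} Exact decoding and pathwise
equivalence are proved together in two sentences
(Theorem~\ref{thm:decode}).

\item \textbf{Global convergence from one inequality.} The convergence
theorem, including its stability assertion (Theorem~\ref{thm:global}),
follows from Markov's inequality (Lemma~\ref{lem:gap}). The potential
appears only because the statement names the limit as its minimiser. The only
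outside fact used is the basic existence theory for ordinary differential
equations.

\item \textbf{All levels at once.} The proof tolerates penalty
probabilities that drift to a limit. This gives convergence of the joint
mean flow of a single-context PRP hierarchy (Corollary~\ref{cor:joint}),
which is a deterministic case of a problem left open
in~\cite[Sec.~9]{Armstrong2026}.
\end{enumerate}

\subsection{What is not claimed}

The statements of Theorems~\ref{thm:decode} and~\ref{thm:global} are
Armstrong's. The proof of Theorem~\ref{thm:decode} is a shorter form of the
original and contains no new idea. The substantive simplification is the
proof of Theorem~\ref{thm:global}. All convergence results here concern mean
flows, and none is asserted for the stochastic recursion.

\section{Related Work}
\label{sec:related}

\subsection{Hierarchies of automata}
Trees of automata with one active path go back to Thathachar and
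Ramakrishnan~\cite{TR1981}. Thathachar and Phansalkar~\cite{TP1995} studied
their small-step limit under reward-inaction. Both assume a broadcast
response. The protocol, the notion of sign separation, the PRP rule and the
replicator form of its drift are taken from~\cite{Armstrong2026}.

\subsection{Replicator dynamics}
The PRP mean flow is the replicator equation of a routing game on parallel
links, with costs that are singular at the vertices. Such games are usually
treated by Lyapunov methods, as in Sandholm~\cite{Sandholm2001}, Fischer and
V\"ocking~\cite{FV2004}, and Mertikopoulos and Moustakas~\cite{MM2009}. The
entropy function goes back to Hofbauer, Schuster and Sigmund~\cite{HSS1979}
and to Zeeman~\cite{Zeeman1980}. The proof in~\cite{Armstrong2026} belongs to
this line. Table~\ref{tab:tools} compares it with the present one.

\begin{table}[t]
\caption{Tools used for each part of the global convergence theorem.}
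\label{tab:tools}
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Part & Armstrong~\cite{Armstrong2026} & This paper \\
\midrule
Threshold & KKT conditions, strict convexity & one monotone scalar equation \\
Key estimate & entropy derivative, gradient inequality & Markov's inequality \\
Convergence & compact sublevel sets, Lyapunov theory & bounded weights cannot grow exponentially \\
Stability & Lyapunov theory & first crossing of a level \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison arguments}
The closest work in method is on habitat selection. Cressman and
K\v{r}ivan~\cite{CK2006} proved convergence to the ideal free distribution
when no animal moves to a worse patch and some always move to the best one.
The idea of following the best payoff, here the least cost, is recalled from
that literature. Playing asymptotic bounds against each other is also an
established technique in population dynamics. Examples are the fluctuation
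method~\cite{HHG1985} and Hou's contracting cells~\cite{Hou2007}.
Hirota~\cite{Hirota2026} uses comparison to certify convergence of replicator
dynamics to strict pure equilibria. The contribution here is the observation
that, for PRP, a single one-sided bound proves the whole theorem.

\section{System Model}
\label{sec:model}

\subsection{Selection and response}

The internal nodes of a finite rooted tree are called \emph{selectors}. Each
has at least two children and holds a probability vector over them for each
of its contexts. A vector is \emph{interior} when all its entries are
positive. In round $t$ an input fixes the context of each selector, through a
map of that selector's choosing. Successive draws from the corresponding
vectors give a path from the root to a leaf. The selectors on it are
\emph{active}. The leaf produces a response $o_t\in\{0,1\}$, where $1$ is a
reward and $0$ a penalty.

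\subsection{Update rules}

An active selector with current vector $w$, selected child $i$ and a bit
$\beta$ replaces $w$ by $U(w,i,\beta)$. The rule $U$ may vary between
selectors. All other vectors stay fixed. With step $\eta\in(0,1)$, PRP moves
$w$ on reward to $(1-\eta)w+\eta e_i$, where $e_i$ is the $i$th unit vector.
On penalty it sets
\[
w_i'=(1-\eta)w_i,\qquad
w_j'=w_j+\eta\,\frac{w_iw_j}{1-w_i}\quad(j\ne i).
\]
Both steps keep $w$ an interior probability vector, and neither moves a
coordinate by more than $\eta$.

\section{The Broadcast-Free Protocol}
\label{sec:protocol}

\begin{definition}[Sign separation]
A rule is \emph{sign-separating} when
\begin{equation}\label{eq:sign}
\mathbf 1\bigl[U(w,i,\beta)_i>w_i\bigr]=\beta
\end{equation}
for all interior $w$, all $i$ and both values of $\beta$.
\end{definition}

This is the definition of~\cite{Armstrong2026} with its two cases written as
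one equation. PRP satisfies it.

\begin{definition}[Broadcast and protocol]
Under \emph{broadcast} all active selectors use the bit $o_t$. Under the
\emph{protocol} the root uses $o_t$. Any other active selector uses $1$ if
its parent has just raised its weight, and $0$ otherwise.
\end{definition}

\begin{theorem}[Exact decoding and pathwise equivalence]\label{thm:decode}
Let all rules be sign-separating.
\emph{(a)} In a protocol round that begins with interior vectors, every
active selector uses the bit $o_t$.
\emph{(b)} Suppose that the vectors start interior and the rules keep them
so. Given the same start, inputs, selection variates and response variates,
protocol and broadcast produce the same vectors in every round.
\end{theorem}

\begin{proof}
By~\eqref{eq:sign} a selected child reads the bit that its parent used, so
the bit is $o_t$ all along the path. A protocol round and a broadcast round
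are therefore the same function of the interior state and the random draws,
and equal functions have equal iterates.
\end{proof}

\section{The Proportional Reward-Penalty Rule}
\label{sec:prp}

Fix one selector with $N\ge2$ actions. Action $i$ is rewarded with
probability $p_i<1$, as in~\cite[Sec.~5.4]{Armstrong2026}, and $c_i=1-p_i$.
Define the \emph{cost} of action $i$, the \emph{mean cost} and the
\emph{least cost} by
\[
h_i=\frac{c_i}{1-w_i},\qquad \bar h=\sum_iw_ih_i,\qquad m=\min_ih_i .
\]
Note that $h_i=c_i+w_ih_i$. Rewards contribute
$\eta w_i(\sum_jw_jc_j-c_i)$ to the expected change of $w_i$, and penalties
contribute $\eta w_i(\sum_jw_j^2h_j-w_ih_i)$. Adding and dividing by $\eta$
gives the mean flow
\begin{equation}\label{eq:flow}
\dot w_i=F_i(w;c):=w_i(\bar h-h_i).
\end{equation}
The field is smooth on the interior and its components sum to zero. If
$w_i\le1/2$ then $h_i\le2$ and $\dot w_i\ge-2w_i$. So no weight approaches
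zero in finite time, and an interior solution exists and stays interior for
all $t\ge0$.

\subsection{Equilibrium}

For a level $a>0$ put
\[
u_i(a)=\Bigl(1-\frac{c_i}{a}\Bigr)_+,\qquad S(a)=\sum_iu_i(a).
\]
Thus $u_i(a)$ is the weight that action $i$ needs in order to cost at least
$a$. For $0\le w_i<1$,
\begin{equation}\label{eq:level}
h_i\ge a\iff w_i\ge u_i(a).
\end{equation}
The function $S$ is continuous. It is zero up to $\min_ic_i$ and then
increases strictly towards $N$. So there is exactly one $\mu>0$ with
$S(\mu)=1$, and $S(a)<1$ for $a<\mu$. Set $\widehat w=u(\mu)$.

\subsection{Global convergence}

\begin{lemma}[Mean above minimum]\label{lem:gap}
For interior $w$ and $0<a<\mu$,
\begin{equation}\label{eq:gap}
\bar h\ \ge\ S(a)\,m+\bigl(1-S(a)\bigr)\,a .
\end{equation}
\end{lemma}

\begin{proof}
If $m\ge a$, use $\bar h\ge m$. Let $m<a$. By~\eqref{eq:level} the actions
that cost less than $a$ hold total weight at most $S(a)$. They cost at least
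$m$, and the rest cost at least $a$.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Every interior solution of~\eqref{eq:flow} converges to $\widehat w$, and
$\widehat w$ is stable. It is the unique minimiser over the closed simplex of
$\Phi(w)=-\sum_ic_i\log(1-w_i)$, with $\Phi=+\infty$ at the vertices.

\emph{(a)} Let $\gamma=(1-\sum_jp_j)/(N-1)$. If $\min_ip_i>-\gamma$, then
$\widehat w$ is the interior point $w^*$ with
$w_i^*=(p_i+\gamma)/(1+\gamma)$. Hence $w^*$ is globally asymptotically
stable on the interior.

\emph{(b)} In all cases there is a unique $\tau<1$ with
$\sum_i(p_i-\tau)_+=1-\tau$, and $\widehat w_i=(p_i-\tau)_+/(1-\tau)$. The
actions that vanish in the limit are exactly those with $p_i\le\tau$.
\end{theorem}

\begin{proof}
\emph{Convergence.} Let $\lambda=\liminf_{t\to\infty}m(t)$, and suppose that
$\lambda<\mu$. Taking any $a\in(\lambda,\mu)$ in~\eqref{eq:gap} gives
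$\liminf\bar h>\lambda$. So there are $b>\lambda$, $\varepsilon>0$ and $T$
such that $\bar h\ge b+\varepsilon$ for $t\ge T$. By~\eqref{eq:flow},
\begin{equation}\label{eq:grow}
\dot w_i\ge\varepsilon w_i>0\qquad\text{whenever $t\ge T$ and $h_i\le b$.}
\end{equation}
Since $w_i\le1$, this growth cannot last for ever, and $h_i$ exceeds $b$ at
some time after $T$. It never returns to $b$, because a first return would
have $\dot w_i\le0$. This holds for every $i$, so $\lambda\ge b$, a
contradiction.

Hence $\lambda\ge\mu$. By~\eqref{eq:level} $w_i\ge u_i(m)$, so
$\liminf w_i\ge\widehat w_i$ for every $i$. Both $w$ and $\widehat w$ sum to
one, so $w\to\widehat w$.

\emph{Stability.} Fix $b\in(0,\mu)$. All costs at $\widehat w$ are at least
$\mu$, so $m>b$ at every start near $\widehat w$. Suppose that $m$ later
reaches $b$. At the first such time some $i$ has $h_i=b$ and
$\dot w_i\le0$. But~\eqref{eq:gap} with $a\in(b,\mu)$ gives $\bar h>b$, and
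so $\dot w_i>0$. Thus $m>b$ for all time. Both $w(t)$ and $\widehat w$ then
dominate $u(b)$ coordinatewise, whence
$\|w(t)-\widehat w\|_1\le2(1-S(b))$. This tends to zero as $b\uparrow\mu$.

\emph{Form of the limit.} On the simplex $\Phi(w)-\mu$ is the sum of the
terms $-c_i\log(1-w_i)-\mu w_i$. The $i$th term has derivative $h_i-\mu$,
which is negative on $[0,\widehat w_i)$ and positive on $(\widehat w_i,1)$.
So $\widehat w$ is the unique minimiser, term by term. Part~(b) restates
$S(\mu)=1$ and $\widehat w=u(\mu)$ with $\tau=1-\mu$. In part~(a) the numbers
$p_i+\gamma$ are positive and sum to $1+\gamma$, so $\tau=-\gamma$.
\end{proof}

\section{Composition Along the Active Path}
\label{sec:composition}

The two theorems are now proved. This section records what else the same
argument gives. The convergence proof used the differential equation only to
obtain~\eqref{eq:grow}, and that inequality survives small errors.

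\begin{lemma}[Drifting penalties]\label{lem:drift}
Let $\tilde c:[0,\infty)\to(0,1]^N$ be continuous, with limit
$c\in(0,1]^N$. Every interior solution of $\dot w=F(w;\tilde c(t))$
converges to the allocation $\widehat w$ determined by $c$.
\end{lemma}

\begin{proof}
Define $h_i$, $\bar h$ and $m$ from the limit $c$, and let
$\delta(t)=\max_i|\tilde c_i(t)/c_i-1|$, which tends to zero. For large $t$,
the bounds $\bar h\ge b+\varepsilon$ and $h_i\le b$ imply
\[
\dot w_i/w_i\ \ge\ (1-\delta)(b+\varepsilon)-(1+\delta)b\ \ge\ \varepsilon/2 .
\]
So~\eqref{eq:grow} holds with $\varepsilon/2$ and a larger $T$. The rest of
the convergence proof is unchanged.
\end{proof}

Now let every selector have one context and run PRP under the protocol, with
a common step. Let leaf $\ell$ have a fixed penalty probability
$C_\ell\in(0,1]$. For a selector $v$ define $C_v=\sum_jw_{v,j}C_j$, summed
over its children $j\in\mathrm{ch}(v)$. Let $\pi_v$ be the product of the
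weights on the path from the root to $v$. Then $v$ is active with probability
$\pi_v$. By Theorem~\ref{thm:decode}, when it selects $j$ it reads a penalty
with probability $C_j$. The joint mean flow is therefore
\begin{equation}\label{eq:joint}
\dot w_v=\pi_v\,F\bigl(w_v;(C_j)_{j\in\mathrm{ch}(v)}\bigr).
\end{equation}
Since $\pi_v\le1$ and $C_j\le1$, interior solutions exist for all time by the
argument given after~\eqref{eq:flow}.

\begin{corollary}[Joint convergence]\label{cor:joint}
Every interior solution of~\eqref{eq:joint} converges to a point. If
$\int_0^\infty\pi_v\,dt=\infty$, the limit of $w_v$ is the threshold
allocation for the limiting penalty probabilities of its children. This
covers the root and every selector whose limiting activation probability is
positive.
\end{corollary}

\begin{proof}
Work upwards from the leaves. Suppose that $C_j(t)$ converges for each child
$j$ of $v$. The limits are at least $\min_\ell C_\ell>0$. If
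$\int_0^\infty\pi_v\,dt=\infty$, use the strictly increasing clock
$s=\int_0^t\pi_v$. It removes the factor $\pi_v$, and Lemma~\ref{lem:drift}
applies. If the integral is finite, note that $|F_i|\le1$, because $\eta F_i$
is the mean of a step of size at most $\eta$. Then $\dot w_v$ is integrable.
In both cases $w_v$ converges, and so does $C_v$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Why one bound suffices}
The proof never shows directly that a poor action loses its weight. It shows
that the other actions claim all of it. Dropped actions and ties
$p_i=\tau$ therefore need no treatment of their own. The proof also never
bounds the mean cost from above, so the singularities at the vertices cause
no difficulty.

\subsection{Open problems}
Corollary~\ref{cor:joint} does not identify the limit at a selector whose
total activation is finite, and it does not assert that the joint limit is
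independent of the start. Joint convergence of the stochastic hierarchy is
not settled here. Nor is the case in which levels use different context maps.

\section{Conclusion}

Exact decoding is the identity~\eqref{eq:sign} read along a path. Global
convergence of PRP is the inequality~\eqref{eq:gap} read along a trajectory.
That inequality gives both attraction and stability, with no use of entropy,
convex optimisation or Lyapunov theorems.

\end{document}
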